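# The Exact Generic Guarantee of Reusable Partial Revelation Mechanisms: How Many Secrets Can Be Kept?

Claude

*Autonomous unpublished manuscript*

## Abstract

A buyer pays a risk-neutral seller to report one of $k\ge2$ answers, and checks the report against one of $d\ge2$ outcomes. The seller also holds one of $n$ secrets, which it does not report. Zohar and Rosenschein showed that a payment scheme may then have to fail for some secrets, and that the best scheme is hard to find. We determine exactly how many secrets the buyer can count on serving once singular priors are excluded.

For a generic prior, any $\lceil (d-1)/k\rceil$ secrets can be served by one strictly truthful scheme, computable in polynomial time. Our main result is a matching example. For all $k$, $d$ and $n$, there is a nonempty open set of priors on which every scheme that is even weakly truthful for more than $\lceil (d-1)/k\rceil$ secrets ignores the report altogether. In particular, a scheme that serves every secret exists for generic priors if and only if $d\ge(n-1)k+2$.

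## Introduction

"Three may keep a secret, if two of them are dead," wrote Benjamin Franklin. An agent that sells information has a further difficulty in keeping secrets. Whatever it withholds still affects its beliefs, and therefore affects which report it expects to be the most profitable.

Zohar and Rosenschein (2006) formalized this difficulty. When the seller reports everything, they showed that truthful payments exist for all priors outside a singular set. When the seller withholds a secret, they showed that it may be impossible to provide incentives for all of its values together. They proved that choosing the best values to serve is NP-hard, and gave two exponential algorithms for doing so.

These results do not tell us how good the resulting mechanism will be. One might hope that here, too, the worst examples are singular. One might also hope that among a great many possible secrets, some sizable group must be compatible. We show exactly how far such hopes are justified.

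### Our Setting

We study the *reusable* mechanisms of Zohar and Rosenschein. A payment scheme serves a secret if a seller holding that secret strictly prefers the truth, whichever answer it has learned. The buyer's *confidence* is the probability that the seller's secret is served. Payments are unrestricted, and the buyer knows the prior.

Nothing can be promised for all priors, since the outcome might carry no information at all. We therefore ask what can be promised for *generic* priors. A counterexample to such a promise cannot rely on exact coincidences among the probabilities. Ours will survive every sufficiently small perturbation.

### Contribution of the Paper

With $k\ge2$ answers and $d\ge2$ outcomes, let
$$r=\left\lceil \frac{d-1}{k}\right\rceil .$$
Fix any positive joint distribution of the answer and the secret. We show that the best confidence that can be guaranteed for generic priors is **exactly the total probability of the $r$ most likely secrets**. With $n$ equally likely secrets, this is $\min\{1,r/n\}$.

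The guarantee is attained by elementary linear algebra, and the buyer may name the $r$ secrets in advance. The main contribution is the converse. For arbitrarily large $n$, we construct an open set of priors on which *none* of the $\binom n{r+1}$ sets of $r+1$ secrets can be served. On these priors an exhaustive search does no better than picking the $r$ most likely secrets. For example, if $d\le k+1$, no two secrets can be served together.

For two answers, such examples follow from a classical property of the moment curve. Applied to $k$ answers, that argument limits the buyer to $\lfloor d/2\rfloor$ secrets, leaving a gap of about a factor $k/2$. Our construction closes the gap for all values of the parameters.

The example also limits two natural remedies. Asking only a yes/no question about the answer does not allow more than $r$ secrets to be served. Letting the seller choose among $N$ schemes, before it learns the answer, raises the generic guarantee to exactly $\min\{n,Nr\}$ secrets.

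We begin with the model and the positive result. We then build the example, derive its consequences, and close with related work and open questions.

## The Model

The answer $X$ takes values in $[k]=\{1,\dots,k\}$, the outcome $\Omega$ in $[d]$, and the secret $S$ in $[n]$. Throughout, $k,d\ge2$. The seller knows $S$ and can learn $X$ at a cost $c$. If it reports $y$ and the outcome is $\omega$, it is paid $u_{\omega,y}\in\mathbb R$. We write $u_y\in\mathbb R^d$ for the payment vector of report $y$. The seller maximizes its expected gain.

Fix a distribution $\mu(x,s)=\Pr(X=x,S=s)$ with positive entries. A prior with this marginal has the form
$$p_{\omega,x,s}=\mu(x,s)\,\pi_{x,s}(\omega),$$
where $\pi_{x,s}$ is the seller's posterior over outcomes. Let $\mathcal P_\mu$ be the set of such priors with full support, viewed as a product of $kn$ open simplices. A statement holds for *generic* priors if it holds outside the zero set of a polynomial that is not identically zero on $\mathcal P_\mu$. It then holds on an open, dense set of full measure.

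### Proper and Flat Schemes

**Definition 1.** *A scheme $u$ is* proper *for a secret $s$, or* serves *$s$, if*
$$\pi_{x,s}\cdot(u_x-u_y)>0\qquad\text{for all }x\ne y. \tag{1}$$
*It is* weakly truthful *for $s$ if (1) holds with $\ge$ in place of $>$. It is* flat *if $u_1=\dots=u_k$.*

The seller must also be willing to participate and to pay the cost $c$. As Zohar and Rosenschein observe, these requirements do not affect feasibility. By (1), a seller that guesses $y$ loses $\sum_x\Pr(x\mid s)\,\pi_{x,s}\cdot(u_x-u_y)>0$ in expected payment. Scaling the payments makes this loss exceed $c$, and adding a constant then ensures participation. A flat scheme serves no secret and gives the seller no reason to learn $X$.

Let $\theta^*(p)$ be the largest confidence that any scheme achieves under the prior $p$. Let $\sigma(t)$ be the total probability of the $\min\{t,n\}$ most likely secrets.

### The Geometric Picture

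The posteriors are points in a $(d-1)$-dimensional affine space. Give $\pi_{x,s}$ the color $x$, so that each secret is a tuple with one point of each color. A scheme consists of $k$ affine functions, and the regions on which they are maximal form a power diagram. A secret is served when each of its points lies strictly inside the cell of its own color.

In this language our results read as follows, for $m\ge2$. In dimension $(m-1)k+1$, any $m$ generic tuples can be sorted by color using parallel hyperplanes. In dimension $(m-1)k$, there are arbitrarily many tuples in general position of which no $m$ can be sorted by any power diagram with $k$ cells.

## What Can Be Guaranteed

**Proposition 1.** *For a generic prior in $\mathcal P_\mu$, every set $W$ of at most $r$ secrets is served by some scheme. For such priors with rational entries, the scheme can be found in polynomial time.*

The idea is to find a function of the outcome whose expectation identifies the answer but does not vary with the secret within $W$. A quadratic scoring rule then elicits this expectation.

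**Algorithm 1 [Cancelling the Secret]:**

1. Fix $s_0\in W$. Compute a basis $v_0,\dots,v_e$ of the space
$$H=\{v\in\mathbb R^d:\ v\cdot(\pi_{x,s}-\pi_{x,s_0})=0\ \text{ for all }x\in[k],\ s\in W\}.$$
2. Among the vectors $v=\sum_i t^iv_i$, for $t=1,\dots,dk^2$, find one for which the $k$ numbers $z_x=v\cdot\pi_{x,s_0}$ are distinct.
3. Return the payments $u_{\omega,y}=2z_y\,v(\omega)-z_y^2$.

**Proof:** The space $H$ is defined by $(|W|-1)k\le(r-1)k\le d-2$ difference vectors. For a pair $x\ne y$, adjoin to them the vector $\pi_{x,s_0}-\pi_{y,s_0}$.

We now have at most $d-1$ differences, and they correspond to the edges of a forest on the set of pairs (answer, secret). By choosing the posteriors suitably, we can therefore give them arbitrary small values in the $(d-1)$-dimensional space of vectors with zero sum. Hence their Gram determinant is a polynomial that is not identically zero on $\mathcal P_\mu$. For a generic prior, these determinants are nonzero for all choices of $W,s_0,x,y$.

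For such a prior, $\pi_{x,s_0}-\pi_{y,s_0}$ is not orthogonal to $H$. Thus $z_x-z_y$ is a nonzero polynomial in $t$ of degree less than $d$. Fewer than $dk^2$ values of $t$ are roots for some pair $x,y$, so Step 2 succeeds.

A seller with secret $s\in W$ and answer $x$ that reports $y$ expects to receive
$$2z_yz_x-z_y^2=z_x^2-(z_x-z_y)^2 .$$
This is uniquely maximized at $y=x$. All steps take polynomial time. □

## Priors That Allow Nothing More

Algorithm 1 uses a very special kind of scheme, and takes no advantage of the freedom to choose $W$. Nevertheless, its guarantee cannot be improved.

**Proposition 2 (Main Result).** *For all $k,d\ge2$, all $n$, and every positive marginal $\mu$, there is a nonempty open set of priors in $\mathcal P_\mu$ on which every scheme that is weakly truthful for more than $r$ secrets is flat.*

We first describe a certificate that a given set of secrets admits only flat schemes. We then construct a chain of such certificates, in which each secret interacts only with its two neighbors. Finally, we arrange $n$ secrets so that any $r+1$ of them approximate such a chain.

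### Certificates of Failure

Represent a secret by the $k\times d$ matrix $P$ whose rows are its posteriors, and a scheme by the matrix $U$ with rows $u_1,\dots,u_k$. Weak truthfulness says that
$$(PU^{\mathsf T})_{xx}\ge(PU^{\mathsf T})_{xy}\qquad\text{for all }x,y. \tag{2}$$
It will be convenient to allow arbitrary real matrices $P$ in (2).

**Definition 2.** *A tuple $(P_1,\dots,P_m)$ of real $k\times D$ matrices is* rigid *if every $U\in\mathbb R^{k\times D}$ that satisfies (2) for all the $P_i$ is flat.*

**Lemma 1.** *The rigid tuples form an open set. Rigidity is preserved by each of the following operations:*

1. *multiplying a row of one matrix by a positive number;*
2. *multiplying the same column of all the matrices by the same positive number;*
3. *deleting the same column from all the matrices.*

**Proof:** Condition (2) is unaffected by scaling $U$ by a positive number, or by subtracting a common vector from its rows. So a tuple is non-rigid exactly when (2) has a solution $U$ of norm 1 whose rows sum to zero. The matrices of norm 1 whose rows sum to zero form a compact set, so the non-rigid tuples form a closed set.

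The first operation does not change (2). The second is undone by rescaling a column of $U$. For the third, a non-flat solution for the smaller tuple becomes one for the original tuple when a zero column is inserted. □

**Definition 3.** *A* lie matrix *is a $k\times k$ matrix whose off-diagonal entries are strictly negative and each of whose columns sums to zero.*

One may think of $-L_{yx}$ as a rate at which the answer $x$ is misreported as $y$. The equation in the next lemma says that the lies told under different secrets cancel each other statistically.

**Lemma 2.** *Suppose that $\sum_i L_iP_i=0$ for some lie matrices $L_1,\dots,L_m$, and that no nonzero $v\in\mathbb R^D$ has $P_iv=0$ for all $i$. Then $(P_1,\dots,P_m)$ is rigid.*

**Proof:** Let $U$ satisfy (2) for every $P_i$, and put $M_i=P_iU^{\mathsf T}$. Since the columns of $L_i$ sum to zero,
$$0=\sum_i\operatorname{tr}(L_iM_i)=\sum_i\sum_{x\ne y}\bigl(-(L_i)_{yx}\bigr)\bigl((M_i)_{xx}-(M_i)_{xy}\bigr).$$
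Each term is the product of a positive number and a nonnegative number. Hence $(M_i)_{xy}=(M_i)_{xx}$ for all $i,x,y$. It follows that $P_i(u_y-u_{y'})=0$ for all $i,y,y'$, so $U$ is flat. □

When there are exactly $m$ secrets, certificates are easy to find. Let $J$ be the all-ones matrix. If $\sum_iP_i$ has equal rows, we can take $L_i=kI-J$ for every $i$, and the rows of the $P_i$ can still span $(m-1)k+1$ dimensions.

This idea breaks down as soon as $n>m$. Imposing the same equation on every $m$ secrets forces $(kI-J)P_s=0$ for each $s$, which is a singular prior. We will instead let the lie matrix of a secret depend on which other secrets accompany it.

### Layered Matrices

We write $v(x)$ for coordinate $x$ of a vector $v\in\mathbb R^k$, and call $v$ positive if all its coordinates are. For a positive vector $a$ and $j\in[k-1]$, define a row vector $\ell^a_j$ by
$$\ell_j^a\,v=\frac{v(j)}{a(j)}-\frac1{k-j}\sum_{x>j}\frac{v(x)}{a(x)} .$$
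Its entries are zero before position $j$, positive at $j$, and negative after $j$. Also, $\ell_j^a\,a=0$.

Let $Q_j$ be the set of column vectors that have this same sign pattern and sum to zero:
$$Q_j=\Bigl\{q\in\mathbb R^k:\ q(x)=0\text{ for }x<j,\quad q(x)<0\text{ for }x>j,\quad \textstyle\sum_xq(x)=0\Bigr\}.$$

**Definition 4.** *A matrix $L$ is* $a$-layered *if $L=\sum_{j=1}^{k-1}q_j\,\ell_j^a$ with $q_j\in Q_j$ for every $j$.*

An $a$-layered matrix satisfies $La=0$ and has zero column sums. It is a lie matrix when each layer is much heavier than the one before it:

**Lemma 3.** *If $a$ is positive and $q_j\in Q_j$ for all $j$, then $\sum_j\varepsilon^{-j}q_j\,\ell_j^a$ is an $a$-layered lie matrix for all sufficiently small $\varepsilon>0$.*

**Proof:** The matrix is layered because $Q_j$ is closed under positive scaling. For $x\ne y$, its entry in row $y$ and column $x$ is $\sum_j\varepsilon^{-j}q_j(y)\,\ell^a_j(x)$. The terms with $j>\min\{x,y\}$ vanish. In the term with $j=\min\{x,y\}$, one of $q_j(y)$ and $\ell_j^a(x)$ is positive and the other is negative. This term dominates as $\varepsilon\to0$. □

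The next lemma is the central step. It shows that a layered matrix can be cancelled in the limit, on $k-1$ suitable vectors, by a layered lie matrix. Because the new matrix is again layered, the step can be repeated.

**Lemma 4.** *Let $a$ be positive, and let $\mathcal L$ be a finite set of $a$-layered matrices. There are positive vectors $a',b_1,\dots,b_{k-1}$ such that $a,b_1,\dots,b_{k-1}$ is a basis of $\mathbb R^k$ and the following holds. For each $L\in\mathcal L$ there are $a'$-layered lie matrices $L'(\varepsilon)$, defined for all sufficiently small $\varepsilon>0$, with*
$$\lim_{\varepsilon\to0}\ \varepsilon^{j}L'(\varepsilon)\,b_j=-L\,b_j\qquad\text{for all }j\in[k-1]. \tag{3}$$

**Proof:** For $j\in[k-1]$, define $h_j\in\mathbb R^k$ by
$$h_j(x)=\begin{cases}a(x)/(k-j+1)&x<j,\\ a(j)&x=j,\\ 0&x>j.\end{cases}$$
Clearly $\ell_j^ah_j=1$, and $\ell_i^ah_j=0$ for $i>j$. For $i<j$, the average of $h_j(x)/a(x)$ over $x>i$ is $1/(k-j+1)$, so $\ell_i^ah_j=0$ in this case too. Thus $a,h_1,\dots,h_{k-1}$ is a basis, and a layered matrix $L=\sum_iq_i\ell_i^a$ satisfies $Lh_j=q_j$.

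For $\delta>0$, put
$$a'=a-2\sum_{i=1}^{k-1}\delta^ih_i,\qquad\qquad b_j=a-\delta^jh_j-2\sum_{i=j+1}^{k-1}\delta^ih_i .$$
These vectors are positive when $\delta$ is small. The vectors $b_j-a$ are obtained from the $h_i$ by a triangular transformation with nonzero diagonal, so $a,b_1,\dots,b_{k-1}$ is a basis.

For $L=\sum_iq_i\ell_i^a$ in $\mathcal L$, let
$$w_j=-Lb_j=\delta^j\Bigl(q_j+2\sum_{i>j}\delta^{i-j}q_i\Bigr).$$
This vector sums to zero and vanishes before position $j$. For small $\delta$ it is negative after position $j$, because $q_j$ is. Since $\mathcal L$ is finite, we can fix one $\delta$ for which $a'$ and the $b_j$ are positive and $w_j\in Q_j$ for every $j$ and every $L\in\mathcal L$.

Next, observe that
$$b_j-a'=\delta^jh_j+2\sum_{i<j}\delta^ih_i .$$
This vector vanishes after position $j$ and equals $\delta^ja(j)$ at position $j$. Since $\ell_i^{a'}a'=0$, we obtain
$$\ell_i^{a'}b_j=0\quad\text{for }i>j,\qquad\qquad \gamma_j:=\ell_j^{a'}b_j=\frac{\delta^ja(j)}{a'(j)}>0. \tag{4}$$

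Now define
$$L'(\varepsilon)=\sum_{i=1}^{k-1}\varepsilon^{-i}\,\frac{w_i}{\gamma_i}\,\ell_i^{a'} .$$
By Lemma 3, this is an $a'$-layered lie matrix for small $\varepsilon$. By (4),
$$\varepsilon^jL'(\varepsilon)\,b_j=w_j+\sum_{i<j}\varepsilon^{j-i}\,\frac{\ell_i^{a'}b_j}{\gamma_i}\,w_i ,$$
which tends to $w_j=-Lb_j$. □

### A Chain of Secrets

In the following lemma, $g_i$ will be the distance between the $i$th and the $(i+1)$st of the secrets that the buyer tries to serve. All the vectors and constants are chosen before these distances are known.

**Lemma 5.** *For all $m,n\ge1$, there are positive vectors $a_i\in\mathbb R^k$ $(i\le m)$, positive vectors $b_{i,j}\in\mathbb R^k$ $(i<m,\ j<k)$, and numbers $\varepsilon_i>0$ $(i<m)$ such that:*

1. *For each $i<m$, the vectors $a_i,b_{i,1},\dots,b_{i,k-1}$ form a basis.*
2. *For every $g\in[n]^{m-1}$ there are lie matrices $L_1,\dots,L_m$, of which $L_m$ is $a_m$-layered, that satisfy*
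$$L_i\,a_i=0\qquad(i\le m), \tag{5}$$
$$L_i\,b_{i,j}+\varepsilon_i^{\,jg_i}\,L_{i+1}\,b_{i,j}=0\qquad(i<m,\ j<k). \tag{6}$$

**Proof:** We use induction on $m$. For $m=1$, take any positive $a_1$ and apply Lemma 3.

Suppose the claim holds for $m$, and fix a solution $L_1^g,\dots,L_m^g$ for each $g\in[n]^{m-1}$. Apply Lemma 4 to $a_m$ and the finite set of all the matrices $L_m^g$. Call the resulting vectors $a_{m+1}$ and $b_{m,1},\dots,b_{m,k-1}$. The first requirement holds, and it remains to choose $\varepsilon_m$.

Fix $g\in[n]^{m-1}$ and $g_m\in[n]$, and treat $\varepsilon_m$ as a small variable. Let $L'(\cdot)$ be the family that Lemma 4 provides for $L_m^g$, and set
$$L_{m+1}=L'(\varepsilon_m^{\,g_m}).$$
This is an $a_{m+1}$-layered lie matrix, so it satisfies (5).

Define $L_m,L_{m-1},\dots,L_1$, in this order, by (5) and (6). These equations prescribe $L_i$ on a basis, and so determine it uniquely from $L_{i+1}$. If $L_{i+1}$ has zero column sums, then $\mathbf 1^{\mathsf T}L_i$ vanishes on that basis, so $L_i$ has zero column sums too.

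Now let $\varepsilon_m\to0$. By (3) and (6), $L_mb_{m,j}\to L_m^gb_{m,j}$ for every $j$. Also $L_ma_m=0=L_m^ga_m$. Hence $L_m\to L_m^g$. For $i<m$, the map that takes $L_{i+1}$ to $L_i$ is linear, does not depend on $\varepsilon_m$, and takes $L_{i+1}^g$ to $L_i^g$. Therefore $L_i\to L_i^g$ for every $i\le m$.

The limits have strictly negative off-diagonal entries, so all the $L_i$ are lie matrices once $\varepsilon_m$ is small enough. There are finitely many pairs $(g,g_m)$, so one value of $\varepsilon_m$ works for all of them. □

### Every Choice of Secrets Is a Chain

We do not know which position in the chain a secret will occupy, since this depends on the buyer's choice. We therefore give every secret the vectors for all positions. They are weighted so that, after rescaling, the $i$th of the chosen secrets retains only the vectors for position $i$.

**Proof:** [of Proposition 2] Let $m=r+1$. We may assume $n\ge m$, as otherwise there is nothing to prove. Fix the vectors and numbers given by Lemma 5.

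For $R>1$ and $s\in[n]$, define a positive matrix $P_s(R)$ with the following columns. Each column is also assigned a *level*.

| Column | Level | Content in $P_s(R)$ |
|---|---|---|
| $i$, for $i\le m$ | $2i$ | $R^{2is}\,a_i$ |
| $(i,j)$, for $i<m,\ j<k$ | $2i+1$ | $R^{(2i+1)s}\,\varepsilon_i^{\,js}\,b_{i,j}$ |

The number of columns is
$$D=m+(m-1)(k-1)=rk+1\ge d.$$
Fix any secrets $s_1<\dots<s_m$, and let $g_i=s_{i+1}-s_i\in[n]$. We complete the proof in three steps.

**1. After rescaling, the chosen matrices converge.**

Put $\beta_1=0$ and $\beta_{i+1}=\beta_i+(2i+1)g_i$. For a level $\lambda$, let $f_i(\lambda)=\lambda s_i-\beta_i$. Then
$$f_{i+1}(\lambda)-f_i(\lambda)=(\lambda-2i-1)\,g_i .$$
As a function of $i$, the value $f_i(2t)$ is therefore maximized only at $i=t$. The value $f_i(2t+1)$ is maximized exactly at $i=t$ and $i=t+1$.

Divide $P_{s_i}(R)$ by $R^{\beta_i}$. In all $m$ matrices, divide each column of level $\lambda$ by $R^{\max_if_i(\lambda)}$, and further divide column $(t,j)$ by $\varepsilon_t^{\,js_t}$. As $R\to\infty$, the $i$th matrix converges to a matrix $\bar P_i$ whose only nonzero columns are:

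- column $i$, which equals $a_i$;
- the columns $(i,j)$, which equal $b_{i,j}$, if $i<m$;
- the columns $(i-1,j)$, which equal $\varepsilon_{i-1}^{\,jg_{i-1}}\,b_{i-1,j}$, if $i>1$.

**2. The limit is rigid.**

Take the lie matrices that Lemma 5 provides for $g$. Column $i$ of $\sum_tL_t\bar P_t$ vanishes by (5), and column $(i,j)$ vanishes by (6).

Suppose that $\bar P_iv=0$ for all $i$. The nonzero columns of $\bar P_1$ form a basis, so the coordinates $1$ and $(1,j)$ of $v$ are zero. Inductively, let $1<i<m$ and suppose the coordinates $(i-1,j)$ are zero. Then $\bar P_iv=0$ is a linear relation among the basis vectors $a_i,b_{i,1},\dots,b_{i,k-1}$, so the coordinates $i$ and $(i,j)$ are zero. Finally, $\bar P_mv=0$ reduces to $v(m)\,a_m=0$. Thus $v=0$, and Lemma 2 shows that $(\bar P_1,\dots,\bar P_m)$ is rigid.

**3. One open set of priors works for all choices.**

By Lemma 1, the rescaled tuple is rigid for all sufficiently large $R$, and hence so is $(P_{s_1}(R),\dots,P_{s_m}(R))$. There are finitely many choices of $s_1,\dots,s_m$, so we can fix one $R$ that works for all of them.

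Delete the same $D-d$ columns from all $n$ matrices, and normalize each row to sum to 1. Let $\pi_{x,s}$ be row $x$ of the matrix of secret $s$. These posteriors define a prior in $\mathcal P_\mu$. By Lemma 1, every $m$ secrets form a rigid tuple, both under this prior and throughout a neighborhood of it. □

## The Limits of Partial Revelation

### The Guaranteed Confidence

**Proposition 3.** *For all $k,d\ge2$, all $n$, and every positive marginal $\mu$, a generic prior in $\mathcal P_\mu$ satisfies $\theta^*(p)\ge\sigma(r)$, and equality holds on a nonempty open set. In particular, confidence 1 is attainable for generic priors if and only if*
$$d\ge(n-1)k+2 .$$

**Proof:** For the inequality, apply Proposition 1 to the most likely secrets. On the open set of Proposition 2, no scheme serves more than $r$ secrets, so $\theta^*(p)\le\sigma(r)$. This set meets the open dense set of generic priors in a nonempty open set. Finally, $\sigma(r)=1$ exactly when $r\ge n$, that is, when $d-1>(n-1)k$. □

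The loss of confidence is due entirely to the secret being withheld. For a generic prior all $kn$ posteriors are distinct, so a strictly proper scoring rule elicits the pair $(X,S)$ with certainty.

### Asking for Less

The buyer might settle for a nonconstant function $F(X)$ of the answer, such as a single bit. Suppose payments $\tilde u$ make truthful reporting of $F(X)$ strictly optimal, for every value of $X$, under some nonempty set of secrets. Then $u_x=\tilde u_{F(x)}$ is a non-flat scheme that is weakly truthful for those secrets. On the priors of Proposition 2, the set therefore has at most $r$ members, whichever function $F$ is chosen.

### Asking for More

The buyer might instead ask the seller to disclose a little about its secret. Suppose it posts a menu of at most $N$ schemes, and the seller must select one when it knows $S$ but cannot yet observe $X$. The menu serves a secret if every optimal selection for that secret is a scheme that serves it.

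**Proposition 4.** *For a generic prior in $\mathcal P_\mu$, some menu of at most $N$ schemes has confidence at least $\sigma(Nr)$. On a nonempty open set of priors, no such menu does better. Hence the smallest menu size that guarantees confidence 1 for generic priors is $\lceil n/r\rceil$.*

**Proof:** On the open set of Proposition 2, each scheme serves at most $r$ secrets, so a menu serves at most $Nr$.

For the other direction, the numbers $\rho_s=\Pr(\Omega=1\mid S=s)$ are distinct for a generic prior. Sort the $\min\{Nr,n\}$ most likely secrets by increasing $\rho_s$, and split them into at most $N$ consecutive nonempty groups of size at most $r$. Choose a threshold $\tau_t$ strictly between the values of group $t$ and those of group $t+1$.

Proposition 1 gives a scheme for each group, which we scale so that learning $X$ is worth its cost. To every payment of scheme $i$, add the side bet
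$$K\sum_{t<i}\bigl(\mathbb 1[\omega=1]-\tau_t\bigr).$$
The bet does not depend on the report, so it affects neither the incentive to learn $X$ nor the incentive to report it. Its expectation under secret $s$ is $K\sum_{t<i}(\rho_s-\tau_t)$. For each of the selected secrets, this is uniquely maximized when $i$ is the group of $s$. For large $K$, each of them therefore chooses the scheme of its own group. Adding a common constant ensures participation. □

Thus each bit disclosed in this way doubles the number of secrets that can be guaranteed, until all are covered.

## Related Work

**Partial Revelation.** The closest work is that of Zohar and Rosenschein (2006), from which we take the model and the notion of confidence. Their existence result for full revelation covers the case $n=1$ of Proposition 3, and their example with two answers, two outcomes and two secrets is the smallest case of failure. Their hardness reduction also produces many incompatible secrets, but its numbers of answers and outcomes grow with the underlying graph. The journal version (Zohar & Rosenschein 2008) studies computational questions for a seller who may hold one of several beliefs. We know of no earlier determination of the generic guarantee for general $k$ and $d$.

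**Elicitability.** Lambert and Shoham (2009) characterized elicitable multiple-choice questions by power diagrams, and Frongillo and Witkowski (2016) did the same for minimal peer prediction mechanisms. These results describe when a given collection of beliefs can be accommodated. Our question is the extremal one of how large such a subcollection must be. Zhang and Chen (2014) identify the information structures that are elicitable by peer prediction when the designer knows the structure. Azrieli et al. (2025) describe what an experiment can elicit when reports are unrestricted.

Several of our tools are standard in this area. The quadratic rule for an expectation appears in (Savage 1971). Side bets that separate types by their beliefs go back to Crémer and McLean (1988). Lemma 2 is the easy direction of the duality between incentives and undetectable deviations; see, for example, (Rahman 2012).

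**Geometry and Classification.** A payment scheme is also a multiclass linear classifier. The projection in Algorithm 1 is the idea behind null-space discriminant analysis (Chen et al. 2000). The capacity of such classifiers on favorably placed points is of order $kd$; see (Liu & Li 2026) for a recent exact result. Our problem concerns the least favorable placement that is stable under perturbation.

For $k=2$, one can place the posteriors along the moment curve with alternating colors, and use its alternating Radon partitions (Breen 1973). Serving $m$ secrets then requires a polynomial of degree at most $d-1$ to change sign $2m-1$ times. This gives the bound $\lfloor d/2\rfloor$ mentioned in the introduction. The use of rapidly growing coordinates to make all subsets of a sequence behave alike is familiar from the stretched grid and its diagonal (Bukh, Matoušek, & Nivasch 2011). The functionals $\ell_j^a$ are rescaled Helmert contrasts. The new ingredient is the chain of layered certificates in Lemmas 4 and 5, which makes each additional secret account for a full $k$ outcomes.

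## Conclusion and Future Research

For generic priors, a reusable mechanism needs two verification outcomes to serve one secret, and $k$ more for each further secret. We have shown that no better rate can be guaranteed, however many secrets the buyer may choose from and however much computation it can afford.

This is a worst-case statement, and the open sets we construct may be very small. Some shrinkage is unavoidable. If $n$ is large while $k$ and $d$ are fixed, then some $r+1$ secrets have nearly identical posteriors, and a small perturbation lets one scheme serve them all. It would be interesting to determine the guarantee as a function of the size of the perturbation.

Zohar and Rosenschein also consider single-use mechanisms, whose confidence is the probability of the individual pairs $(x,s)$ that are reported truthfully. The threshold $d\ge(n-1)k+2$ applies to them unchanged, since the two notions coincide at confidence 1. We have not determined their generic guarantee below that threshold.
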